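# Sublinear Sample Complexity for Data-driven Lagrangian Relaxation of Decomposable Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation splits a mixed integer linear program into subproblems by pricing its $s$ coupling constraints. Le, Nguyen and Nguyen (2026) proved that multipliers fitted to $N$ instances by empirical risk maximization (ERM) have excess risk $O(s^{1.5}/\sqrt N)$. For general concave objectives, ERM is known to need $\Omega(s)$ samples. We get below this barrier by using the decomposition itself. Let each subproblem meet at most $\kappa$ coupling constraints, in a pattern that may change arbitrarily between instances. First, every ERM has excess risk $O(s/\sqrt N+s^{2-1/\kappa}/N)$. Second, for $\kappa=2$, which covers network flow and matching relaxations, the worst-case uniform deviation is $\Theta(s\min\{1,\sqrt{\log s/N}\})$, and ERM needs $\Theta(\log s)$ samples at fixed relative accuracy. Third, for fixed $\kappa\ge3$, $\tilde O(s^{1-2/\kappa})$ samples suffice, and lowering this exponent would give new lower bounds for locally decodable codes. Finally, sublinearly many samples suffice for dense constraint matrices when the subproblems have bounded size.

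## 1 Introduction

A mixed integer linear program (MILP) $P=(c,A,b,C,d)$ minimizes $c^\top x$ subject to $s$ coupling constraints $Ax\ge b$ and to
$$x\in\mathcal X=\{x\in\mathbb R_+^m\times\{0,1\}^{m'}:Cx\ge d\}.$$
Lagrangian relaxation (LR) replaces the coupling constraints by prices $\pi\ge0$ and computes the lower bound
$$u(\pi,P)=\min_{x\in\mathcal X}\;c^\top x+\pi^\top(b-Ax).$$
The method is attractive when this minimization separates into small subproblems, such as one for each arc of a network.

When similar instances recur, the prices can be learned from past data. Le, Nguyen and Nguyen (2026) gave a statistical theory for this task. Their Theorem 5.5 bounds the excess risk of ERM by $O(s^{1.5}/\sqrt N)$. They also show that the minimax rate is $\Theta(s/\sqrt N)$, attained by stochastic gradient ascent. They observe that counting the linear pieces of $u(\cdot,P)$ does not improve the ERM bound, since there can be exponentially many.

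General convex theory closes part of the gap. The argument of Carmon, Livni and Yehudayoff (2024), run in the Euclidean norm, gives $\tilde O(s/\sqrt N+s^2/N)$. For $N\le s$, however, both bounds are no better than the trivial $O(s)$. By Feldman (2016), concavity and Lipschitz continuity alone cannot give more.

**Contributions.** We keep the two assumptions of Le et al. and track the number $\kappa\le s$ of coupling constraints met by one subproblem.

1. Every ERM has excess risk $O(s/\sqrt N+s^{2-1/\kappa}/N)$, with absolute constants (Theorem 5.4). This holds for every distribution, and for bounded $\kappa$ the second term is polynomially smaller than in the general theory.
2. For $\kappa=2$, the generalization bound improves from $s^{1.5}/\sqrt N$ to $s\sqrt{\log s/N}$, and this is tight (Theorem 5.7 and Corollary 5.10).
3. For each $\kappa$, we give reductions in both directions between uniform convergence and $\kappa$-query locally decodable codes (Theorems 5.8 and 5.9).
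4. If each subproblem has at most $q$ variables, the sample complexity is sublinear even for dense $A$ (Theorem 6.1).

The table gives the number of samples after which every ERM has excess risk at most $\epsilon s$, for a small fixed $\epsilon$.

| Instances | Sufficient | Necessary |
|---|---|---|
| No structure (known) | $O(s)$ | $\Omega(s)$ |
| $\kappa=2$ | $O(\log s)$ | $\Omega(\log s)$ |
| Fixed $\kappa\ge3$ | $\tilde O(s^{1-2/\kappa})$ | $(\log s)^{\omega(1)}$ |
| Subproblems with $q$ variables | $O(s^{1-\Omega(\epsilon^2/q)})$ | $(\log s)^{\omega(1)}$ |

We do not close the gaps in the last two rows. The gap for fixed $\kappa\ge 3$ is the long-standing gap for locally decodable codes.

**Technical challenges and overview.** The subproblems of an instance can be arbitrarily correlated, and different instances can link different constraints. One therefore cannot treat the subproblems as separate learning problems. Instead we draw a small random set of coordinates, common to all instances, and estimate each dual function from the subproblems inside it. For $\kappa=2$ we write the dual function as a quadratic form in threshold indicators of $\pi$. Convexity bounds the norm of this form with no loss from the discretization.

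**Outline.** Sections 2–4 give related work, tools and the model. Section 5 proves the main results, and Section 6 extends them to dense matrices. Two routine proofs are in the appendices.

## 2 Literature Review

**Learning Lagrangian multipliers** was studied experimentally by Demelas et al. (2024), with multicommodity network design as one benchmark. The statistical model we use is that of Le et al. (2026). Their minimax lower bound uses instances with $\kappa=1$, so it applies to every class considered here.

**ERM in stochastic convex optimization** can fail when the dimension is large (Shalev-Shwartz et al., 2009; Feldman, 2016), even under the best tie-breaking (Burla and Livni, 2026). Feldman's losses are maxima of affine functions, so they arise from MILPs with one large subproblem. Carmon et al. (2024) match his bound up to a logarithm, and we use their splitting of the loss into a linear part and a Bregman divergence. Schliserman and Koren (2024) study losses that depend on few linear forms. In our classes $A$ can have full rank $s$.

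**Locally decodable codes** supply several of our ideas. Restriction to a random set of coordinates is due to Katz and Trevisan (2000). The exponential lower bound for two queries is due to Kerenidis and de Wolf (2004). For matrix methods in this area, see Ben-Aroya, Regev and de Wolf (2008) and Briët and Gopi (2020).

The closest work is that of Briët, Dvir and Gopi (2017). They relate such codes to the failure of uniform convergence for smooth functions on the Boolean cube, and our two reductions adapt that connection to MILPs. To our knowledge, the $1/N$ term in Theorem 5.4, the tight bound for real multipliers in Theorem 5.7, and the consequences for ERM are new.

## 3 Preliminaries

We write $\lesssim$ for inequality up to an absolute constant. For i.i.d. $P_1,\dots,P_N\sim\mathcal D$, let $\mathcal DF=\mathbb EF(P)$ and $\mathcal D_NF=\frac1N\sum_iF(P_i)$.

### 3.1 Uniform Convergence

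Let $\mathscr R_N(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1N\sum_i\sigma_iF(P_i)$, where the $\sigma_i$ are independent uniform signs. We use three known facts.

**(F1)** By symmetrization, $\mathbb E\sup_F(\mathcal D_NF-\mathcal DF)\le2\mathscr R_N(\mathcal F)$. By Massart's lemma, a finite class bounded by $L$ has $\mathscr R_N\le L\sqrt{2\log|\mathcal F|/N}$.

**(F2)** Symmetric $n\times n$ matrices $Q_1,\dots,Q_N$ of operator norm at most $L$ satisfy $\mathbb E\lambda_{\max}(\sum_i\sigma_iQ_i)\le L\sqrt{2N\log n}$ (Tropp, 2015, Theorem 4.6.1).

**(F3)** A class *$\gamma$-shatters* $P_1,\dots,P_D$ if there are levels $t_i$ such that, for each $v\in\{\pm1\}^D$, some $F$ satisfies $v_i(F(P_i)-t_i)\ge\gamma$ for all $i$. Suppose a $[-1,1]$-valued class $\gamma$-shatters at most $D$ points, where $\gamma\le 1$. Then it has $L_2$ covers of radius $O(\gamma)$ and log-cardinality $O(D\log(2/\gamma))$ under every probability measure (Mendelson and Vershynin, 2003, Theorem 1). By (F1), $\mathscr R_N\lesssim\gamma+\sqrt{D\log(2/\gamma)/N}$.

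The next lemma is standard and is proved in Appendix A. Let $\pi^{(l)}$ keep the first $l$ binary digits of each coordinate of $\pi$, with $1=0.11\ldots$. In particular $\pi^{(0)}=0$.

**Lemma 3.1.**

*(a) A finite class of $[0,1]$-valued functions satisfies $\mathbb E\max_F(\mathcal DF-2\mathcal D_NF)\le2\log|\mathcal F|/N$.*

*(b) Let $F(\cdot,P)$ be $L$-Lipschitz on $([0,1]^w,\|\cdot\|_\infty)$ for all $P$. Then the class $\{F(\pi,\cdot)-F(\pi^{(l)},\cdot)\}_\pi$ has $\mathscr R_N\lesssim L2^{-l}\sqrt{w(l+1)/N}$.*

### 3.2 Smooth Codes

**Definition 3.2** (Katz and Trevisan, 2000). A map $\mathrm{Enc}:\{\pm1\}^D\to\{0,1\}^n$ is a *$(\kappa,\lambda,\eta)$-smooth code* if each $i\in[D]$ has a randomized nonadaptive decoder with these properties:

- It reads at most $\kappa$ positions.
- It reads any given position with probability at most $\lambda/n$.
- On each codeword $\mathrm{Enc}(v)$, it outputs $v_i$ with probability at least $\frac12+\eta$.

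The code is *error-free* if $\eta=\frac12$. Let $D_\kappa(n,\lambda,\eta)$ be the largest $D$ attainable with length at most $n$.

A smooth code keeps advantage $\eta/2$ when an $\eta/(2\lambda)$ fraction of its positions is corrupted. The known bounds for binary locally decodable codes therefore apply to it.

**Theorem 3.3** (Kerenidis and de Wolf, 2004, for even $\kappa$; Alrabiah et al., 2023, for $\kappa=3$; Basu et al., 2025, and Janzer and Manohar, 2025, for odd $\kappa$). *For fixed $\kappa\ge2$, $\lambda$ and $\eta>0$, we have $D_\kappa(n,\lambda,\eta)=O(n^{1-2/\kappa}\operatorname{polylog}n)$.*

## 4 Problem Settings

**Setup.** Instances are drawn from an unknown distribution $\mathcal D$ under which $u(0,P)$ is finite and integrable. Put $U(\pi)=\mathcal Du(\pi,\cdot)$ and $\hat U(\pi)=\mathcal D_Nu(\pi,\cdot)$.

**Structural assumptions.** These are the assumptions of Le et al.

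**Assumption 4.1.** Almost surely, $\|b\|_\infty\le B$ and $\|Ax\|_\infty\le B$ for all $x\in\mathcal X$.

**Assumption 4.2.** Multipliers are chosen from $\Pi=[0,\pi_{\max}]^s$.

Each instance has a decomposition $\mathcal X=\prod_j\mathcal X_j$, $Ax=\sum_jA_jx_j$ into *subproblems*, possibly just one. The decomposition may depend on the instance. It and all later selections are taken to be measurable.

**Definition 4.3** (Locality). Fix a partition of the coupling constraints into $M=s/K$ groups of size $K$. The distribution is *$(\kappa,K)$-local* if, almost surely, the nonzero rows of each $A_j$ lie in at most $\kappa$ groups. For $K=1$ we say *$\kappa$-local*.

Every distribution is $s$-local, so locality is a parameter and not a further assumption. Typical values are as follows.

- Fixed-charge network flow with the node balance inequalities relaxed is $2$-local. So is matching with the degree constraints relaxed.
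- Set covering with sets of size at most $\kappa$ is $\kappa$-local.
- Multicommodity network design with $K$ relaxed balance rows per node is $(2,K)$-local.

In each example the graph or set system may differ between instances.

**Objectives.** Let $\pi^*$ maximize $U$ over $\Pi$. An ERM is any rule $\hat\pi\in\arg\max_\Pi\hat U$. We study the excess risk and the uniform deviation,
$$\mathcal E(\hat\pi)=\mathbb E[U(\pi^*)-U(\hat\pi)],\qquad \Delta=\mathbb E\sup_{\pi\in\Pi}\big(\hat U(\pi)-U(\pi)\big).$$
Since $U(\pi^*)=\mathbb E\hat U(\pi^*)\le\mathbb E\hat U(\hat\pi)$, every ERM satisfies $\mathcal E(\hat\pi)\le\Delta$.

Dividing $A$ and $b$ by $B$, $\pi$ by $\pi_{\max}$, and $c$ by $B\pi_{\max}$ divides both quantities by $B\pi_{\max}$. **From now on we take $B=\pi_{\max}=1$.** For general values, multiply each bound on $\mathcal E$ or $\Delta$ by $B\pi_{\max}$.

## 5 Generalization Guarantees for Local Subproblems

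### 5.1 Geometric Properties

Let $\phi_P(\pi)=u(0,P)-u(\pi,P)$. This function is convex on $\mathbb R^s$, and its subgradients lie in $[-2,2]^s$. By (F1), $\Delta\le2\mathscr R_N(\{P\mapsto\phi_P(\pi)\}_{\pi\in\Pi})$, which is at most $4s$.

Define the *width* of subproblem $j$ in constraint $k$, its total width, and its weight by
$$\beta_{jk}=\sup_{\mathcal X_j}(A_jx_j)_k-\inf_{\mathcal X_j}(A_jx_j)_k,\qquad\beta_j=\sum_k\beta_{jk},\qquad p_j=\frac{\beta_j}{2s}.$$

**Proposition 5.1** (Decomposition). *We have $\sum_j\beta_{jk}\le2$ for every $k$, and hence $\sum_jp_j\le1$. Moreover,*
$$\phi_P(\pi)=\langle a_P,\pi\rangle+\sum_jf_j(\pi),\qquad\|a_P\|_\infty\le2,$$
*where each $f_j$ is convex on $\mathbb R^s$ and $f_j(0)=0$. The difference quotients of $f_j$ in coordinate $k$ lie in a closed interval of length $\beta_{jk}$ that contains $0$.*

*Proof.* Because $\mathcal X$ is a product, $\sum_j\beta_{jk}$ is the length of the range of $(Ax)_k$ over $\mathcal X$, which is at most $2$. Fix $x^0\in\mathcal X$, put $a_P=Ax^0-b$, and let
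$$f_j(\pi)=\sup_{x_j\in\mathcal X_j}\{\pi^\top A_j(x_j-x_j^0)-c_j^\top x_j\}+\inf_{x_j\in\mathcal X_j}c_j^\top x_j.$$
This is a supremum of affine functions with slopes in $W_j=A_j(\mathcal X_j-x_j^0)$. The $k$th coordinates of $W_j$ lie in an interval of the stated kind. ∎

Subproblems with $\beta_j=0$ have $f_j=0$ and are dropped. The linear part has Rademacher complexity at most
$$\mathbb E\Big\|\frac1N\sum_i\sigma_ia_{P_i}\Big\|_1\le\frac{2s}{\sqrt N}.\tag{1}$$

A single constraint may meet every subproblem. It can have substantial width in only a few of them, as the next lemma shows. For $\gamma\in(0,1]$, let $R=\lceil3/\gamma\rceil\le4/\gamma$. Let $[\pi]$ round each coordinate to the nearest of the points $(t-\frac12)/R$, $t\in[R]$.

**Lemma 5.2** (Trimming). *In a $(\kappa,K)$-local instance, let $I_j$ be the set of groups $G$ with $\sum_{k\in G}\beta_{jk}>\gamma\beta_j/(6\kappa)$. For $\pi\in\Pi$, let $\pi^j$ equal $[\pi]$ on these groups and $0$ elsewhere. Then $|I_j|\le\kappa$, and*
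$$\sum_k\beta_{jk}|\pi_k-\pi^j_k|\le\frac{\gamma\beta_j}3,\qquad\sum_{j:\,G\in I_j}p_j\le\frac{6\kappa}{\gamma M}\quad\text{for every group }G.$$

*Proof.* At most $\kappa$ groups have positive width. In the first sum, rounding contributes at most $\gamma\beta_j/6$, and the discarded groups contribute at most $\kappa\cdot\gamma\beta_j/(6\kappa)$. The second sum is at most
$$\frac{6\kappa}{\gamma}\cdot\frac1{2s}\sum_j\sum_{k\in G}\beta_{jk}\le\frac{6\kappa K}{\gamma s}.\qquad∎$$

### 5.2 Excess Risk Upper Bound

The next lemma is a bounded and exactly unbiased version of the sampling argument of Katz and Trevisan. The law of the random set $T$ depends only on $(M,\kappa,\lambda)$, so one $T$ can serve all instances.

**Lemma 5.3** (Random window). *Let $I_j\subseteq[M]$ be finitely many sets of size at most $\kappa$. Let $p_j\ge0$ satisfy $\sum_jp_j\le1$ and $\sum_{j:G\in I_j}p_j\le\lambda/M$ for all $G\in[M]$. Let $T$ contain each element of $[M]$ independently with probability $\rho=\min\{1,(\kappa\lambda/M)^{1/\kappa}\}$. Then there are weights $\omega_j(T)\ge0$ such that*
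$$\sum_j\omega_j(T)\le1,\qquad\omega_j(T)=0\ \text{ unless }I_j\subseteq T,\qquad\mathbb E_T\,\omega_j(T)=p_j/8.$$

*Proof.* Put $\chi_j=\rho^{-|I_j|}\mathbf 1\{I_j\subseteq T\}$ and $\Gamma=\sum_jp_j\chi_j$. The sets that meet a given $I_j$ have total weight at most $\kappa\lambda/M$. So if $\rho<1$,
$$\mathbb E[\Gamma\mid I_j\subseteq T]=\sum_ip_i\,\rho^{-|I_i\cap I_j|}\le1+\rho^{-\kappa}\kappa\lambda/M=2.$$
If $\rho=1$, then $\Gamma\le1$. In both cases Markov's inequality gives $r_j:=\mathbb P(\Gamma\le4\mid I_j\subseteq T)\ge\frac12$. The weights $\omega_j=p_j\chi_j\mathbf 1\{\Gamma\le4\}/(8r_j)$ have all three properties. ∎

**Theorem 5.4** (Risk bound). *For every $(\kappa,K)$-local distribution and every ERM,*
$$\mathcal E(\hat\pi)\le\frac{12\,s}{\sqrt N}+\frac{1120\,K^{1/\kappa}s^{2-1/\kappa}}{N}.$$

*Proof.* **Step 1: Removing the linear part.** This step follows Carmon et al. (2024). By optimality, $-U$ has a subgradient $g$ at $\pi^*$ with $\langle g,\pi-\pi^*\rangle\ge0$ on $\Pi$. For finite convex functions, subdifferentiation commutes with sums and with expectations (Bertsekas, 1973). We can therefore choose $g_j\in\partial f_j(\pi^*)$ in each instance so that $g_P=a_P+\sum_jg_j$ has mean $g$. Define
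$$h_j(\pi)=f_j(\pi)-f_j(\pi^*)-\langle g_j,\pi-\pi^*\rangle,\qquad h_P=\sum_jh_j.$$
By Proposition 5.1, $|h_j(\pi)-h_j(\pi')|\le\sum_k\beta_{jk}|\pi_k-\pi_k'|$. Together with convexity and $h_j(\pi^*)=0$, this gives $0\le h_j\le\beta_j$ on $\Pi$.

Let $H$ and $\hat H$ be the population and sample means of $h_P$, and let $\hat g$ be the sample mean of $g_P$. Put $Z=\sup_\Pi(H-6\hat H)$. For all $\pi\in\Pi$,
$$\begin{aligned}U(\pi^*)-U(\pi)&=H(\pi)+\langle g,\pi-\pi^*\rangle\\&\le6\big(\hat H(\pi)+\langle g,\pi-\pi^*\rangle\big)+Z\\&\le6\big(\hat U(\pi^*)-\hat U(\pi)\big)+6\|\hat g-g\|_1+Z.\end{aligned}$$
The first term is nonpositive at an ERM. Since $\|g_P\|_\infty\le2$, we have $\mathbb E\|\hat g-g\|_1\le2s/\sqrt N$. It remains to bound $\mathbb EZ$.

**Step 2: Passing to level sets.** For $\gamma\in(0,1]$, take $\pi^j$ from Lemma 5.2 and put
$$F_\gamma(\pi,P)=\sum_jp_j\,\mathbf 1\{h_j(\pi^j)>2\gamma\beta_j/3\}.$$
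We have $|h_j(\pi^j)-h_j(\pi)|\le\gamma\beta_j/3$. So the $j$th indicator lies between $\mathbf 1\{h_j(\pi)>\gamma\beta_j\}$ and $\mathbf 1\{h_j(\pi)>\gamma\beta_j/3\}$. Integrating over $\gamma$ gives $h_P\le2s\int_0^1F_\gamma\,d\gamma\le3h_P$. Therefore
$$Z\le2s\int_0^1\sup_\pi\big(\mathcal DF_\gamma(\pi,\cdot)-2\mathcal D_NF_\gamma(\pi,\cdot)\big)\,d\gamma.\tag{2}$$

**Step 3: Restricting to a window.** Fix $\gamma$. Apply Lemma 5.3 to every instance with $\lambda=6\kappa/\gamma$, using a single $T$ independent of the sample. For $\kappa\ge2$,
$$\mathbb E|T|\le(6\kappa^2/\gamma)^{1/\kappa}M^{1-1/\kappa}\le5\gamma^{-1/2}M^{1-1/\kappa}.$$
For $\kappa=1$, each subproblem has all its width in one group. We then take $\lambda=1$, which gives $\mathbb E|T|=1$, and the final bound above still holds.

Let $F_{\gamma,T}$ be $F_\gamma$ with $\omega_j(T)$ in place of $p_j$. Then $F_\gamma=8\,\mathbb E_TF_{\gamma,T}$. For fixed $T$, the function $F_{\gamma,T}(\pi,\cdot)$ takes values in $[0,1]$ and is determined by the restriction of $[\pi]$ to the groups in $T$. There are thus at most $(4/\gamma)^{K|T|}$ such functions. Moving $\mathbb E_T$ outside the supremum and applying Lemma 3.1(a),
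$$\mathbb E\sup_\pi(\mathcal DF_\gamma-2\mathcal D_NF_\gamma)\le\frac{16K\,\mathbb E|T|\log(4/\gamma)}N\le\frac{80KM^{1-1/\kappa}}{N}\cdot\frac{\log(4/\gamma)}{\sqrt\gamma}.$$

**Step 4: Completing the proof.** We have $\int_0^1\gamma^{-1/2}\log(4/\gamma)\,d\gamma=4+2\log4<7$. By (2), $\mathbb EZ\le1120\,sKM^{1-1/\kappa}/N$. Substituting $M=s/K$ gives the claim. ∎

**Remark 5.5.** For $\kappa$-local distributions, ERM attains the minimax rate $s/\sqrt N$ once $N\ge s^{2-2/\kappa}$. For multicommodity network design, $N\ge Ks$ suffices. With no structure ($\kappa=s$), the theorem gives $O(s/\sqrt N+s^2/N)$, in agreement with the general theory. Combined with the trivial bound $O(s)$, this implies Theorem 5.5 of Le et al.

### 5.3 Rademacher Complexity Upper Bounds

For $\kappa=2$, the dependence of the sample size on $s$ becomes logarithmic. The key is that the mixed derivative of a convex Lipschitz function of two variables is the kernel of a bounded operator on $L_2[0,1]$.

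**Lemma 5.6** (Mixed differences). *Let $f:\mathbb R^2\to\mathbb R$ be convex, with difference quotients in its two coordinates confined to intervals of lengths $\beta$ and $\beta'$. For an integer $R\ge1$, define the $R\times R$ matrix*
$$\Lambda_{tt'}=f\big(\tfrac tR,\tfrac{t'}R\big)-f\big(\tfrac{t-1}R,\tfrac{t'}R\big)-f\big(\tfrac tR,\tfrac{t'-1}R\big)+f\big(\tfrac{t-1}R,\tfrac{t'-1}R\big).$$
*Then $\|\Lambda\|_{\rm op}\le\sqrt{\beta\beta'}/R$.*

*Proof.* Convolution with a smooth compactly supported probability density preserves the hypotheses and approximates $f$ uniformly. So we may assume that $f$ is smooth. Its Hessian is positive semidefinite, which gives $|f_{xy}|\le\sqrt{f_{xx}f_{yy}}$.

For $v,w\in\mathbb R^R$, write $v(x)=v_{\lceil Rx\rceil}$ and $w(y)=w_{\lceil Ry\rceil}$. With integrals over $[0,1]^2$, Cauchy–Schwarz gives
$$|v^\top\Lambda w|=\Big|\iint v(x)w(y)f_{xy}\Big|\le\Big(\iint v(x)^2f_{yy}\Big)^{1/2}\Big(\iint w(y)^2f_{xx}\Big)^{1/2}.$$
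For each $x$, we have $\int_0^1f_{yy}\,dy=f_y(x,1)-f_y(x,0)\le\beta'$. The first integral on the right is therefore at most $\beta'\|v\|_2^2/R$. Likewise the second is at most $\beta\|w\|_2^2/R$. ∎

**Theorem 5.7** (Networks). *For $s\ge2$, every $2$-local distribution and every ERM,*
$$\mathcal E(\hat\pi)\le\Delta\lesssim s\sqrt{\frac{\log s}N}.$$

*Proof.* Choose $R=2^l$ with $s\le R<2s$. The function $\phi_P$ is $2s$-Lipschitz in $\|\cdot\|_\infty$. By Lemma 3.1(b), replacing $\pi$ by $\pi^{(l)}$ costs $O(\sqrt{s\log s/N})$ in Rademacher complexity. We may thus restrict to $\pi$ whose coordinates are multiples of $1/R$.

Encode such a $\pi$ by $z=(z_1,\dots,z_s)\in\{0,1\}^{sR}$, where $z_{k,t}=\mathbf 1\{t\le R\pi_k\}$. Suppose subproblem $j$ meets two constraints $k$ and $k'$, and let $\Lambda^j$ be its matrix from Lemma 5.6. Telescoping gives
$$f_j(\pi)=f_j(\pi_ke_k)+f_j(\pi_{k'}e_{k'})+z_k^\top\Lambda^jz_{k'}.$$
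Subproblems that meet one constraint have no mixed term. Summing over $j$,
$$\phi_P(\pi)=\sum_k\phi_P(\pi_ke_k)+z^\top Q_Pz=\langle\xi_P,z\rangle+z^\top Q_Pz.$$
Here $Q_P$ is the symmetric matrix of the sum of the mixed terms. The vector $\xi_P$ has entries $\phi_P(\frac tRe_k)-\phi_P(\frac{t-1}Re_k)\in[-2/R,2/R]$. As in (1), the linear term has Rademacher complexity at most $2s/\sqrt N$.

For every real vector $z$, Lemma 5.6, the AM–GM inequality and Proposition 5.1 give
$$|z^\top Q_Pz|\le\frac1{2R}\sum_j\sum_k\beta_{jk}\|z_k\|_2^2\le\frac{\|z\|_2^2}R.$$
Hence $\|Q_P\|_{\rm op}\le1/R$. Our encodings satisfy $\|z\|_2^2\le sR$. Apply (F2) to the matrices $Q_{P_i}\oplus(-Q_{P_i})$. The quadratic term then has Rademacher complexity at most
$$\frac{sR}N\,\mathbb E\Big\|\sum_i\sigma_iQ_{P_i}\Big\|_{\rm op}\le s\sqrt{\frac{2\log(4s^2)}N}.\qquad∎$$

For larger $\kappa$, we turn a shattered set of instances into a code.

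**Theorem 5.8** (From MILPs to codes). *Let $\gamma\in(0,1]$, $R=\lceil3/\gamma\rceil$ and $D=D_\kappa(Rs,\,6\kappa/\gamma,\,\gamma R^{-\kappa}/4)$. Every $\kappa$-local distribution satisfies*
$$\Delta\lesssim s\gamma+s\sqrt{\frac{1+D\log(2/\gamma)}N}.$$
*In particular, for fixed $\kappa\ge3$ and $\epsilon>0$, every ERM has $\mathcal E(\hat\pi)\le\epsilon s$ after $O(s^{1-2/\kappa}\operatorname{polylog}s)$ samples.*

*Proof.* Use Lemma 5.2 with $K=1$. Put
$$\psi_j(\pi)=f_j(\pi^j)/\beta_j\in[-1,1],\qquad F(\pi,P)=\sum_jp_j\psi_j(\pi).$$
Then $|\sum_jf_j(\pi)-2sF(\pi,P)|\le2s\gamma/3$. By (1) and (F3), it suffices to show that $\{F(\pi,\cdot)\}_\pi$ cannot $\gamma$-shatter more than $D$ instances.

Suppose it $\gamma$-shatters $P_1,\dots,P_{D'}$, with levels $t_i\in[-1,1]$ and witnesses $\pi(v)$. Encode $v\in\{\pm1\}^{D'}$ by $sR$ bits, one for each coordinate $k$ and grid point $y$. The bit $(k,y)$ records whether $[\pi(v)]_k=y$. The decoder for $v_i$ uses the subproblems of $P_i$ as follows.

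1. Select $j$ with probability $p_j$. With the remaining probability, read nothing and set $Y=0$.
2. If $j$ was selected, draw an independent uniform grid point $y_k$ for each $k\in I_j$, and read the bits $(k,y_k)$.
3. If all these bits equal $1$, they determine $\psi_j(\pi(v))$; set $Y=R^{|I_j|-\kappa}\psi_j(\pi(v))$. Otherwise set $Y=0$.
4. Output a random sign with mean $(Y-R^{-\kappa}t_i)/2$.

Since $\mathbb EY=R^{-\kappa}F(\pi(v),P_i)$, the output equals $v_i$ with probability at least $\frac12+\gamma R^{-\kappa}/4$. By Lemma 5.2, each bit is read with probability at most $6\kappa/(\gamma sR)$. Hence $D'\le D$.

The last claim follows from Theorem 3.3 by taking $\gamma$ to be a small multiple of $\epsilon$. ∎

### 5.4 Lower Bound

Conversely, each smooth code gives a hard distribution whose locality is the number of queries.

**Theorem 5.9** (From codes to MILPs). *Suppose there is a $(\kappa,\lambda,\eta)$-smooth code with $D\ge1$ message bits and length at most $s$. Then the following hold for every $N$, with distributions supported on feasible pure binary programs.*

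*(a) Some $\kappa$-local distribution has $\displaystyle\Delta\ge\frac{\eta s}{11\lambda}\min\{1,\sqrt{D/N}\}$.*

*(b) If the code is error-free, some $\kappa$-local distribution and some ERM have $\displaystyle\mathcal E(\hat\pi)\ge\frac s{8\lambda}\min\{1,D/N\}$.*

*Proof.* **Step 1: Construction of hard instances.** Repeat the code and let the decoder use a random copy. This preserves the parameters and brings the length $n$ into $[s/2,s]$. Pad the codewords with zeros, so that they are vertices of $\Pi$.

Suppose decoder $i$ reads the set $I$ with probability $\mu_i(I)$, and then outputs $+1$ with probability $\theta_{i,I}(y)$ on seeing $y\in\{0,1\}^I$. Put $\alpha_I=n\mu_i(I)/\lambda$. The instance $P^i$ has $b=0$ and one subproblem for each $I$ with $|I|\le\kappa$, defined as follows.

- It has binary variables $x_{I,y}$ for $y\in\{0,1\}^I$, subject to $\sum_yx_{I,y}\le1$.
- The column of $x_{I,y}$ has entry $\alpha_I(2y_k-1)$ in each row $k\in I$, and zero elsewhere.
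- The cost of $x_{I,y}$ is $\alpha_I(\|y\|_1-\theta_{i,I}(y))$.

The point $x=0$ is feasible. By smoothness, $|(Ax)_k|\le\sum_{I\ni k}\alpha_I\le1$, so Assumption 4.1 holds. For $\pi\in\Pi$, the reduced cost of $x_{I,y}$ is $\alpha_I(\|\pi_I-y\|_1-\theta_{i,I}(y))$. Hence
$$u(\pi,P^i)=-\sum_I\alpha_I\max\Big\{0,\ \max_y\big(\theta_{i,I}(y)-\|\pi_I-y\|_1\big)\Big\}\le0.$$
At a vertex of $\Pi$, only $y=\pi_I$ can make the inner expression positive. Therefore
$$u(\mathrm{Enc}(v),P^i)=-\frac n\lambda\,\theta_i(v),\tag{3}$$
where $\theta_i(v)$ is the probability that decoder $i$ outputs $+1$ on $\mathrm{Enc}(v)$. By definition, $v_i(\theta_i(v)-\frac12)\ge\eta$.

Let $P^0$ be the instance with all $\alpha_I=0$, whose dual function vanishes. Put $D'=\min\{D,N\}$.

**Step 2: Uniform deviation.** Give each of $P^1,\dots,P^{D'}$ probability $p=1/(2D')$, and give $P^0$ the rest. Let $\hat p_i$ be the sample frequency of $P^i$. Choose $v_i$ to have the sign of $p-\hat p_i$. By (3),
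$$(\hat U-U)(\mathrm{Enc}(v))\ge\frac n\lambda\sum_{i\le D'}\Big(\eta|p-\hat p_i|+\tfrac12(p-\hat p_i)\Big).$$
The second summand has mean zero.

The centered binomial variable $X=N(\hat p_i-p)$ has variance $V\ge N/(4D')\ge\frac14$. Its fourth moment is at most $3V^2+V\le7V^2$. By Hölder's inequality,
$$\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{N/(28D')}.$$
Part (a) follows, since $n\ge s/2$ and $2\sqrt{28}<11$.

**Step 3: A bad ERM.** Now give each of $P^1,\dots,P^{D'}$ probability $1/(2N)$, and give $P^0$ the rest. As in Feldman (2016), we use the instances missing from the sample. Set $v_i=1$ exactly when $P^i$ was not observed, and output $\hat\pi=\mathrm{Enc}(v)$.

The code is error-free, so $\theta_i(v)=\mathbf 1\{v_i=1\}$. By (3), $\hat U(\hat\pi)=0$, and so $\hat\pi$ is an ERM. The codeword of $(-1,\dots,-1)$ shows that $U(\pi^*)=0$. Thus
$$\mathcal E(\hat\pi)=\frac n\lambda\cdot\frac{D'}{2N}\Big(1-\frac1{2N}\Big)^N\ge\frac{sD'}{8\lambda N}.\qquad∎$$

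Appendix B applies this theorem to three known codes, with the following result.

**Corollary 5.10.**

*(a) For all $s\ge2$ and $N\geq1$, the supremum of $\Delta$ over $2$-local distributions is $\Theta(s\min\{1,\sqrt{\log s/N}\})$. For fixed $\epsilon<1/16$, the number of samples needed for every ERM to have $\mathcal E\le\epsilon s$ on all such distributions is $\Theta(\log s)$.*

*(b) For $3$-local distributions, a small enough fixed $\epsilon$ and large $s$, this number is at least $\exp\big(\Omega((\log\log s)^2/\log\log\log s)\big)$.*

*(c) For fixed $\alpha\in(0,1)$ and $\kappa=\lceil(\log s)^{1/\alpha}\rceil$, some $\kappa$-local distribution and some ERM have $\mathcal E\ge s^{1-o(1)}\min\{1,s^{1-\alpha}/N\}$.*

**Remark 5.11** (Limits to further improvement). By part (b), Theorem 5.7 fails for $\kappa=3$ even if $\log s$ is replaced by any power of it. By part (c), no fixed polynomial saving holds for all polylogarithmic $\kappa$.

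Suppose the exponent $1-2/\kappa$ in Theorem 5.8 could be lowered for ERM at every fixed accuracy. Theorem 5.9(b) would then lower the exponent in Theorem 3.3 for error-free codes. To our knowledge this is open for every $\kappa\ge3$.

## 6 Small Subproblems with Dense Coupling

We now let a subproblem meet any number of coupling constraints, and bound the rank of $A_j$ instead. The rank is at most the number of variables in the subproblem. For instance, it is at most $1$ in any binary program whose constraints are all dualized.

**Theorem 6.1.** *Suppose that, almost surely, $\operatorname{rank}A_j\le q$ for all $j$. Then for every integer $\ell\ge1$ and every ERM,*
$$\mathcal E(\hat\pi)\le\Delta\lesssim s\sqrt{\frac q\ell}+s\sqrt{\frac{s^{1-1/\ell}}N}.$$
*In particular, $O(\epsilon^{-2}s^{1-\Omega(\epsilon^2/q)})$ samples give $\mathcal E(\hat\pi)\le\epsilon s$.*

*Proof.* **Step 1: Sampling coordinates.** We use Maurey's empirical method. Fix $j$, and draw $k_1,\dots,k_\ell$ independently from $\mu_j(k)=\beta_{jk}/\beta_j$. Put
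$$\tilde\pi=\frac1\ell\sum_{i=1}^\ell\frac{\pi_{k_i}}{\mu_j(k_i)}\,e_{k_i}.$$
Recall the slope set $W_j$ from the proof of Proposition 5.1. For $w\in W_j$, define $\bar w(k)=w_k/\beta_{jk}\in[-1,1]$ on the support of $\mu_j$. Then
$$\langle w,\tilde\pi-\pi\rangle=\beta_j\Big(\frac1\ell\sum_i\bar w(k_i)\pi_{k_i}-\mathbb E_{k\sim\mu_j}[\bar w(k)\pi_k]\Big).$$

The functions $\bar w$ lie in the unit ball of a subspace of $L_2(\mu_j)$ of dimension at most $q$. Take an orthonormal basis of this subspace. For each basis function $\zeta$, the variable $\zeta(k)\pi_k$ has variance at most $1$. Expanding $\bar w$ in the basis and applying Cauchy–Schwarz gives
$$\mathbb E|f_j(\tilde\pi)-f_j(\pi)|\le\mathbb E\sup_{w\in W_j}|\langle w,\tilde\pi-\pi\rangle|\le\beta_j\sqrt{q/\ell}.\tag{4}$$

**Step 2: Restricting to a window.** For $\tau=(j,k_1,\dots,k_\ell)$, put
$$I_\tau=\{k_1,\dots,k_\ell\},\qquad p_\tau=p_j\prod_i\mu_j(k_i),\qquad\psi_\tau(\pi)=f_j(\tilde\pi)/\beta_j.$$
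The function $\psi_\tau$ depends only on $\pi_{I_\tau}$, vanishes at $0$, and is $1$-Lipschitz in $\|\cdot\|_\infty$. By (4), $\sum_jf_j$ and $2s\sum_\tau p_\tau\psi_\tau$ differ by at most $2s\sqrt{q/\ell}$ on $\Pi$. For each $k$, we also have
$$\sum_{\tau:\,k\in I_\tau}p_\tau\le\ell\sum_j\frac{\beta_{jk}}{2s}\le\frac\ell s.$$

Apply Lemma 5.3 with $M=s$ and $\kappa=\lambda=\ell$. Then $\mathbb E|T|\le\ell^{2/\ell}s^{1-1/\ell}\le3s^{1-1/\ell}$, and
$$\sum_\tau p_\tau\psi_\tau=8\,\mathbb E_TF_T,\qquad F_T=\sum_\tau\omega_\tau(T)\psi_\tau.$$
Each $F_T$ is a $1$-Lipschitz function of $\pi_T$ that vanishes at $0$. By Lemma 3.1(b) with $l=0$, its class has Rademacher complexity $O(\sqrt{|T|/N})$. Moving $\mathbb E_T$ outside the supremum, applying Jensen's inequality and adding (1) proves the bound. For the last claim, take $\ell$ of order $q/\epsilon^2$. ∎

**Remark 6.2.** The lower bound in Corollary 5.10(b) also holds for $q=1$. In the construction of Theorem 5.9, delete the constraints $\sum_yx_{I,y}\le1$ and divide each $\alpha_I$ by $2^\kappa$. Each variable is then its own subproblem, and Assumption 4.1 still holds. We still have $u\le0$, and (3) holds with an extra factor $2^{-\kappa}$.

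## 7 Conclusion and Future Works

Decomposability reduces the amount of data that ERM needs. At fixed relative accuracy, the sample complexity is sublinear in $s$ whenever the subproblems have bounded locality or bounded size, and it is logarithmic for networks.

Two questions remain open. For $\kappa=2$ we determined the order of the uniform deviation for all $s$ and $N$, but the worst-case excess risk only within a factor $O(\sqrt{\log s})$. Is it of order $s\min\{1,N^{-1/2}+\log s/N\}$? For $\kappa\ge3$, the worst case is tied to open problems in coding theory, so it would be useful to find natural families of set systems that cannot contain good codes.

## References

- Alrabiah, O., Guruswami, V., Kothari, P., Manohar, P. (2023). A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*.
- Basu, A., Hsieh, J.-T., Kothari, P., Lin, A. (2025). Improved lower bounds for all odd-query locally decodable codes. *FOCS*.
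- Ben-Aroya, A., Regev, O., de Wolf, R. (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*.
- Bertsekas, D. (1973). Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*
- Briët, J., Dvir, Z., Gopi, S. (2017). Outlaw distributions and locally decodable codes. *ITCS*. arXiv:1609.06355.
- Briët, J., Gopi, S. (2020). Gaussian width bounds with applications to arithmetic progressions in random settings. *IMRN*.
- Burla, T., Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Carmon, D., Livni, R., Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*. arXiv:2311.05398.
- Demelas, F., Le Roux, J., Lacroix, M., Parmentier, A. (2024). Predicting Lagrangian multipliers for mixed integer linear programs. *ICML*.
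- Efremenko, K. (2012). 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*. arXiv:1608.04414.
- Janzer, O., Manohar, P. (2025). A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs. *FOCS*.
- Katz, J., Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- Kerenidis, I., de Wolf, R. (2004). Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.*
- Le, T. Q., Nguyen, A. T., Nguyen, V. A. (2026). Provably data-driven Lagrangian relaxation for mixed integer linear programming. *ICML*. arXiv:2605.19052.
- Mendelson, S., Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*
- Schliserman, M., Koren, T. (2024). Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274.
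- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. (2009). Stochastic convex optimization. *COLT*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

## A Proof of Lemma 3.1

(a) On $[0,1]$ we have $e^{-t}\le1-t/2$. Hence $\mathbb E\exp\big(\frac N2(\mathcal DF-2\mathcal D_NF)\big)\le1$ for each $F$. Sum over $\mathcal F$ and apply Jensen's inequality.

(b) Write the difference as $\sum_{i>l}\big(F(\pi^{(i)},\cdot)-F(\pi^{(i-1)},\cdot)\big)$. The $i$th term is bounded by $L2^{-i}$. It is determined by $\pi^{(i)}$, which takes $2^{iw}$ values. By Massart's lemma, the Rademacher complexity is at most
$$\sum_{i>l}L2^{-i}\sqrt{2iw/N}\lesssim L2^{-l}\sqrt{w(l+1)/N}.\qquad∎$$

## B Proof of Corollary 5.10

We identify message bits with elements of $\mathbb F_2$.

(a) The Hadamard code maps $v\in\mathbb F_2^D$ to $(\langle v,y\rangle)_{y\in\mathbb F_2^D}$. Its decoder adds the bits at $y$ and $y+e_i$ for a uniform $y$. The code is error-free with $\kappa=\lambda=2$. Take $D=\lfloor\log_2s\rfloor$ in Theorem 5.9. The matching upper bounds are Theorem 5.7 and $\Delta\le4s$.

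(b) Efremenko (2012) constructs linear codes over $\mathbb F_{512}$ of dimension $D$ and length $\exp\exp(O(\sqrt{\log D\log\log D}))$. Each message symbol is recovered exactly as a linear combination of three codeword symbols, each read at a uniformly distributed position.

Restrict the messages to $\mathbb F_2^D$. Replace each codeword symbol by its values under all $512$ $\mathbb F_2$-linear functionals. Apply a functional $L$ with $L(1)=1$ to the decoding identity. This expresses $v_i$ as a sum of three bits, so we obtain an error-free binary code with $\kappa=3$ and $\lambda=3\cdot512$. Solving for $D$ in terms of $s$ and applying Theorem 5.9(b) gives the claim.

(c) We use a Reed–Muller code. Let $Q$ be the power of two in $(\kappa/2,\kappa]$, and let $r=\lfloor\log s/\log Q\rfloor$. Choose $H\subseteq\mathbb F_Q$ of size $\lfloor(Q-2)/r\rfloor+1\ge Q/(2r)$.

View a message as a function $H^r\to\mathbb F_2$, and interpolate it by a polynomial $f$ over $\mathbb F_Q$ with individual degrees less than $|H|$. The total degree of $f$ is at most $Q-2$. The codeword is $(L(f(y)))_{y\in\mathbb F_Q^r}$, where $L$ is an $\mathbb F_2$-linear functional with $L(1)=1$.

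A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. So $f(x)=\sum_{t\ne0}f(x+ty)$ for every $y$. Choosing $y$ uniformly gives an error-free decoder with $Q-1$ queries and $\lambda=Q-1=s^{o(1)}$. The code has length $Q^r\le s$, and its message length is
$$|H|^r\ge\frac{Q^r}{(2r)^r}\ge\frac{s}{Q}\,s^{-\log(2r)/\log Q}\ge s^{1-\alpha-o(1)}.$$
Theorem 5.9(b) completes the proof. ∎
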